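\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Fam}{\mathcal{S}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Synchronizing neutrally stable systems with independent frequencies over switching networks:\\ an exact condition for linear time-invariant coupling}
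\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical discrete-time linear systems that are neutrally stable and detectable can be synchronized by one output feedback gain over every fixed connected network. Here the network instead mixes a finite, jointly connected family of directed topologies with time-varying, possibly very small, weights. Suppose the systems exchange one scalar and have at least as many rationally independent frequencies as the largest rank of a Laplacian in the family. It is shown that a synchronizing linear time-invariant protocol, of any order, exists if and only if each irreducible block of the family has a common quadratic Lyapunov function. A static gain then suffices. In particular, harmonic oscillators that rotate by an irrational multiple of $\pi$ can be synchronized asynchronously by such a protocol if and only if the network is reversible on each strongly connected component. The condition remains exact when $m$ scalars are exchanged, provided there are $m^2$ times as many frequencies and the protocol must also work on all fixed connected networks. The dual problem is treated for static gains.
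\end{abstract}

\section{Introduction}

Whether coupled systems synchronize depends on the dynamics of the individual system and on the network, and generality in one usually costs generality in the other. This paper asks how much of that cost is unavoidable.

One line of work keeps the individual system simple. For integrators, agreement survives asynchronous updates and switching directed links, with little more required than connectedness of the union of the graphs over bounded intervals \cite{tba,jlm,moreau}. The Lyapunov function behind the general results is the diameter of the set of states. A quadratic one need not exist, as Olshevsky and Tsitsiklis showed \cite{ot}. This agrees with the theory of switched linear systems, where stability does not imply the existence of a common quadratic Lyapunov function \cite{dm}.

A second line admits richer dynamics, observed only through an output. Tuna \cite{tuna08} constructed, for every neutrally stable and detectable system, a gain that synchronizes its copies over all fixed connected networks, symmetric or not. In \cite{tuna09} he studied synchronizability with respect to other sets of fixed networks. For switching networks, Scardovi and Sepulchre \cite{ss} need only uniform connectedness, but their systems measure their own outputs and exchange vectors as large as the state. For static output coupling they assume balanced or symmetric graphs, and they show by simulation that one particular coupling fails for four oscillators on another network. Other sufficient conditions assume undirected graphs \cite{sh} or a long dwell time \cite{wu}. These works leave open whether symmetry and balancedness are needed, or whether a better controller would remove them.

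We give an exact answer for linear time-invariant protocols. Fix a finite, jointly connected family of topologies whose Laplacians have rank at most $\rho$. Fix also \emph{any one} neutrally stable, detectable, single-output system with at least $\rho$ independent frequencies. Suppose some protocol that exchanges a scalar, of whatever order, synchronizes its copies whenever the topologies are mixed with positive periodic weights. Then each irreducible block of the family has a common quadratic Lyapunov function. Conversely, under that condition a multiple of Tuna's gain synchronizes every neutrally stable and detectable system. Solvability is thus decided by linear matrix inequalities that involve the network alone. The same holds for $m$ exchanged scalars, which may include controller states, if there are $\rho m^2$ independent frequencies and the protocol is also to work on every fixed connected network.

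Asynchronous updating and pairwise gossip have $\rho=1$ for networks of every size, so one irrational frequency is enough when $m=1$. For them the condition is detailed balance. For example, no linear time-invariant protocol exchanging a scalar synchronizes three such oscillators on a directed ring under all asynchronous schedules.

Sufficiency follows from a passivity argument of the kind used in \cite{ss,sh}. Our contribution is necessity. If no periodic schedule is destabilizing, some norm is nonincreasing along all solutions of an irreducible part of the array. It is a familiar observation that the Hessian of a smooth Lyapunov function at an equilibrium is a quadratic Lyapunov function. Our norm need not be smooth, and the equilibria form a null set. However, the free motion of the systems generates a torus of isometries, which carries points of twice differentiability onto the equilibria. The torus also keeps the resulting quadratic forms from all vanishing.

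The destabilizing schedule that we obtain depends on the protocol, and it may have a long period and small weights. We make no claim about protocols designed for a known lower bound on the weights, or about time-varying or nonlinear protocols.

Sections~\ref{sec:notation} and~\ref{sec:problem} set up the problem. Section~\ref{sec:pre} extracts a quadratic form from a norm when the system matrix is orthogonal. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:sym} applies it to asynchronous and gossip networks, and Section~\ref{sec:dual} covers the dual problem.

\section{Notation and definitions}\label{sec:notation}

For real vectors and matrices let $\langle X,Y\rangle:=\tr(X^TY)$. The Euclidean (Frobenius) norm is $|\cdot|$, the coordinate vectors are $e_i$, and $\one$ is the vector of ones. A square matrix is \emph{Schur} if its eigenvalues lie in the open unit disc, \emph{Hurwitz} if they lie in the open left half-plane, and \emph{neutrally stable} if its powers are bounded. We write $\Pi_\zeta$ for the spectral projection, at the eigenvalue $\zeta$, of the system matrix under discussion.

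Points $\zeta_1,\dots,\zeta_k$ of the unit circle are \emph{independent} if their arguments and $2\pi$ are linearly independent over the rationals. The \emph{number of independent frequencies} $r(A)$ is the largest size of an independent set of eigenvalues of $A$. Thus $r(A)\ge1$ if and only if $A$ has an eigenvalue on the unit circle that is not a root of unity.

A tuple of square matrices is \emph{irreducible} if its members have no common invariant subspace other than zero and the whole space. Every tuple is block triangular in some basis, with irreducible tuples on the diagonal. These are its \emph{blocks}. They are unique up to order and similarity. Unless stated otherwise, the field is $\R$.

A \emph{topology} is a matrix $\Lambda=[\lambda_{ij}]\in\R^{p\times p}$, $p\ge2$, with nonnegative entries, positive diagonal, and unit row sums. Its graph has an arc from $i$ to $j$ when $\lambda_{ij}>0$. It is \emph{connected} if some node can be reached from all the others. The matrix $\Lambda-I$, the negative of the Laplacian, induces a map $\Delta$ on $\R^p/\R\one$. If $\Lambda$ is connected, then $I+\Delta$ is Schur.

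Let $\Fam=\{\Lambda_1,\dots,\Lambda_d\}$ be a family of topologies on $p$ nodes, with induced maps $\Delta_1,\dots,\Delta_d$. A bar denotes the average over $s=1,\dots,d$. The family is \emph{jointly connected} if $\bar\Lambda$ is connected. We put
\[
\rho:=\max_s\rank(\Lambda_s-I)\le p-1 .
\]

\begin{definition}
The family $\Fam$ is \emph{quadratic} if for each block $(\Gamma_1,\dots,\Gamma_d)$ of $(\Delta_1,\dots,\Delta_d)$ there are a real $S=S^T>0$ and $\kappa>0$ such that
\begin{equation}\label{eq:quad}
(I+\kappa\Gamma_s)^TS(I+\kappa\Gamma_s)\le S,\qquad s=1,\dots,d.
\end{equation}
\end{definition}

Inequality \eqref{eq:quad} persists when $\kappa$ is decreased, so one $\kappa$ serves all blocks. After rescaling $S$, its solvability is equivalent to that of the linear matrix inequalities $S>0$, $\Gamma_s^TS+S\Gamma_s+\Gamma_s^T\Gamma_s\le0$.

A form that works on all of $\R^p/\R\one$ passes to the blocks by restriction and quotient. For instance, suppose $\Fam$ is \emph{balanced}, meaning that $\pi^T\Lambda_s=\pi^T$ for all $s$ and one vector $\pi$ with positive entries. For some $\kappa>1$ the matrices $I+\kappa(\Lambda_s-I)$ are still stochastic. By Jensen's inequality they do not increase $\min_c\sum_i\pi_i(x_i-c)^2$. So balanced families are quadratic, with $\kappa>1$.

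\section{Problem statement}\label{sec:problem}

\subsection{Systems under study}

The individual systems are those of \cite{tuna08}:
\begin{equation}\label{eq:sys}
x_i^+=Ax_i+u_i,\qquad y_i=Cx_i,\qquad i=1,\dots,p,
\end{equation}
with $x_i,u_i\in\R^n$ and $y_i\in\R^m$. The topology at time $k$ is
\[
\Lambda(k)=I+\sum_{s=1}^da_s(k)(\Lambda_s-I),\qquad a_s(k)\ge0,\quad\sum_{s=1}^da_s(k)\le1 .
\]
We call $a(\cdot)$ a \emph{schedule}. It is \emph{positive} if all $a_s(k)>0$. It is \emph{persistent} if there are $\delta>0$ and $T$ such that, for each $s$, every $T$ consecutive instants include $n$ consecutive instants with $a_s(k)\ge\delta$. Positive periodic schedules are persistent. Under them the graph never changes, and only its weights do.

A \emph{protocol} is a finite-dimensional linear time-invariant controller
\begin{gather*}
\eta_i^+=A_c\eta_i+B_cz_i,\qquad u_i=C_c\eta_i+D_cz_i,\\
z_i=\sum_{j=1}^p\lambda_{ij}(k)(v_j-v_i),\qquad v_i=M_yy_i+M_\eta\eta_i\in\R^m .
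\end{gather*}
So $m$ scalars are exchanged. Additional communication channels are modelled by appending zero rows to $C$. A \emph{static gain} has $v_i=y_i$ and no $\eta_i$. With $\chi_i:=(x_i,\eta_i)$ the closed loop is an array
\begin{equation}\label{eq:array}
\chi_i^+=\A\chi_i+E\sum_{j=1}^p\lambda_{ij}(k)(\chi_j-\chi_i),
\end{equation}
where
\[
\A=\begin{bmatrix}A&C_c\\0&A_c\end{bmatrix},\qquad
E=\begin{bmatrix}D_c\\B_c\end{bmatrix}\begin{bmatrix}M_yC&M_\eta\end{bmatrix}.
\]
Note that $r(\A)\ge r(A)$ and $\rank E\le m$. The array, or the protocol, \emph{synchronizes} if $\chi_i(k)-\chi_j(k)\to0$ for all $i,j$ and all initial conditions. Controller states are included in this requirement.

Arrange the $\chi_i$ as the columns of a matrix and read its rows modulo $\R\one$. The resulting \emph{disagreement} $X$ obeys
\begin{equation}\label{eq:dis}
X^+=\A X+\sum_{s=1}^da_s(k)EX\Delta_s^T,
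\end{equation}
and synchronization means $X(k)\to0$. Over a fixed connected $\Lambda$ this holds if and only if $\A+(\lambda-1)E$ is Schur for each eigenvalue $\lambda\ne1$ of $\Lambda$.

\subsection{Assumptions made}

The following are in force throughout.\medskip

\noindent{\bf (A1)} $A$ is neutrally stable and $(C,A)$ is detectable.\\
{\bf (A2)} $\Fam$ is jointly connected.\medskip

\noindent By (A2) we have $\rho\ge1$, and $\bar\Gamma$ is Hurwitz for every block $(\Gamma_1,\dots,\Gamma_d)$.

\subsection{Objectives}

We ask: \emph{for which families $\Fam$ is there a protocol that synchronizes the systems \eqref{eq:sys} under every persistent schedule?} When there is one, we also want to construct it.

\section{A preliminary result}\label{sec:pre}

In this section $Q,E\in\R^{n\times n}$ and $\Gamma_1,\dots,\Gamma_d\in\R^{q\times q}$ are any matrices with the following properties.\medskip

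\noindent{\bf (B1)} $Q$ is orthogonal, $\bar\Gamma$ is Hurwitz, and $\rank\Gamma_s\le\rho$ for all $s$.\\
{\bf (B2)} $\Pi_\zeta E\Pi_\zeta\ne0$ for every eigenvalue $\zeta$ of $Q$.\\
{\bf (B3)} There is a norm $f$ on $\R^{n\times q}$ such that, for all $X$ and $s$,
\[
f(QX)=f(X),\qquad f(X+EX\Gamma_s^T)\le f(X).
\]
Our aim is to solve \eqref{eq:quad} when $r(Q)$ is large enough. The first lemma shows that a complex step size would do. Its proof is an instance of Stein's interpolation method \cite{stein}.

\begin{lemma}\label{lem:real}
Let $S_0>0$ be Hermitian and $\re\mu>0$. If $(I+\mu\Gamma_s)^*S_0(I+\mu\Gamma_s)\le S_0$ for all $s$, then \eqref{eq:quad} has a real solution $S>0$ with $\kappa=|\mu|$.
\end{lemma}

\begin{proof}
After a real change of basis the entrywise real part of $S_0$ is $I$. Then $S_0$ commutes with its complex conjugate $S_0^T=2I-S_0$, and $S_0S_0^T$ is real and positive definite. A second real change of basis, by $(S_0S_0^T)^{-1/4}$, gives $S_0^T=S_0^{-1}$. We show that $S=I$ works in this basis.

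Fix $s$ and put $\Gamma(z):=S_0^{z/2}\Gamma_sS_0^{-z/2}$. Imaginary powers of $S_0$ are unitary. Hence $\Gamma(z)$ is bounded on the strip $|\re z|\le1$, and $I+\mu\Gamma(z)$ is a Euclidean contraction on the line $\re z=1$. By complex conjugation, $I+\mu^*\Gamma(z)$ is a contraction on $\re z=-1$. Write $\mu=|\mu|e^{\ii\phi}$ with $|\phi|<\pi/2$. For $x\in\Cx^q$ the function
\[
U(z):=2\re\big(e^{\ii\phi z}x^*\Gamma(z)x\big)+|\mu|\,\big|e^{\ii\phi z/2}\Gamma(z)x\big|^2
\]
is subharmonic, nonpositive on both lines, and $O(e^{|\phi||z|})$ in the strip. Take $|\phi|<\psi<\pi/2$, apply the maximum principle to $U(z)-\epsilon\re\cos(\psi z)$, and let $\epsilon\downarrow0$. This gives $U(0)\le0$, which says $|x+|\mu|\Gamma_sx|\le|x|$.
\end{proof}

Let $\G$ be the closure of the group generated by $Q$, and let $\g$ be its Lie algebra, a space of skew-symmetric matrices. The norm $f$ is $\G$-invariant. Let $m:=\rank E$ and factor $E=BH$ with $B\in\R^{n\times m}$ and $H\in\R^{m\times n}$. Define
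\[
D_sX:=HX\Gamma_s^T,\qquad\Ran_s:=\{\alpha\Gamma_s^T:\alpha\in\R^{m\times q}\},\qquad\N:=\{X:HX=0\}.
\]
Then $\dim\Ran_s\le\rho m$, and $\sum_s\Ran_s=\R^{m\times q}$ because $\bar\Gamma$ is invertible. Call $X$ \emph{$s$-regular} if $D_sX=0$ and the map $J\mapsto D_sJX$ sends $\g$ onto $\Ran_s$.

We use Alexandrov's theorem in the following form \cite[Thm.~14.25]{villani}. At almost every $X$, the convex function $f$ is differentiable and there is a self-adjoint operator $\Theta\ge0$ such that, as $Z\to0$,
\begin{align*}
f(X+Z)&=f(X)+\langle\nabla f(X),Z\rangle+\tfrac12\langle\Theta Z,Z\rangle+o(|Z|^2),\\
Y&=\nabla f(X)+\Theta Z+o(|Z|)\quad\text{uniformly for }Y\in\partial f(X+Z).
\end{align*}
Here $\partial f$ is the subdifferential. We call such an $X$ a \emph{Hessian point}. For $g\in\G$, the point $gX$ is then a Hessian point too, with gradient $g\nabla f(X)$ and Hessian $g\Theta g^T$.

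\begin{lemma}\label{lem:hess}
Suppose that
\begin{itemize}
\item[(R1)] the points that are $s$-regular for every $s$ are dense in $\N$, and
\item[(R2)] $\range B$ is not invariant under $\g$.
\end{itemize}
Then \eqref{eq:quad} has a solution.
\end{lemma}

\begin{proof}
First, $HB$ is invertible. Otherwise some $w$ has $Ew\ne0=E^2w$. The map $X\mapsto X+EX\bar\Gamma^T$ would then have an unbounded orbit starting at $we_1^T$, although by (B3) and convexity it does not increase $f$. It follows that
\begin{equation}\label{eq:split}
\R^{n\times q}=\N\oplus B\R^{m\times q}.
\end{equation}
For $\beta\in\R^{m\times q}$ put $N_s\beta:=D_sB\beta=HB\beta\Gamma_s^T\in\Ran_s$.

\emph{Step 1: first derivatives.} Let $X$ be $s$-regular and $Y\in\partial f(X)$. For $g\in\G$ we have $gY\in\partial f(gX)$, so
\[
\langle gY,BD_sgX\rangle\le f(gX+BD_sgX)-f(gX)\le0 .
\]
The left side vanishes at $g=I$. Its derivative along $g=e^{tJ}$ at $t=0$, which is $\langle Y,BD_sJX\rangle$, must therefore vanish. By regularity,
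\begin{equation}\label{eq:first}
\langle Y,B\alpha\rangle=0\qquad\text{for all }\alpha\in\Ran_s.
\end{equation}

\emph{Step 2: second derivatives.} Let $X$ be an $s$-regular Hessian point, with gradient $Y$ and Hessian $\Theta$. Differentiating $\nabla f(e^{tJ}X)=e^{tJ}Y$ gives
\begin{equation}\label{eq:orbit}
\Theta JX=JY\qquad\text{for all }J\in\g;
\end{equation}
this identity holds at every Hessian point. If $D_sZ'=0$, then $X+tZ'$ is $s$-regular for small $t$. Applying \eqref{eq:first} there gives $\langle\Theta Z',B\alpha\rangle=0$ for $\alpha\in\Ran_s$. With $Z'=Z-JX$ we obtain
\begin{equation}\label{eq:second}
\langle\Theta Z,B\alpha\rangle=\langle JY,B\alpha\rangle\qquad\text{whenever }\alpha\in\Ran_s,\ D_sJX=D_sZ .
\end{equation}
Next, $D_sX=0$ and (B3) give $f(X+t(Z+BD_sZ))\le f(X+tZ)$. The terms of first order in $t$ agree by \eqref{eq:first}. Comparing those of second order,
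\begin{equation}\label{eq:dec}
\langle\Theta(2Z+BD_sZ),BD_sZ\rangle\le0\qquad\text{for all }Z.
\end{equation}

\emph{Step 3: one form for all $s$.} Let $X_0\in\N$ be $s$-regular for every $s$. Choose Hessian points $X_\ell\to X_0$, with Hessians $\Theta_\ell$. Gradients of a norm are bounded, so we may assume $\nabla f(X_\ell)\to Y\in\partial f(X_0)$. The implicit function theorem, applied to $(J,X)\mapsto D_se^JX\in\Ran_s$, yields for each $s$ elements $g_{s\ell}\to I$ of $\G$ such that $g_{s\ell}X_\ell$ is $s$-regular for large $\ell$.

The $\Theta_\ell$ may be unbounded, but the entries we need converge. The surjections $J\mapsto D_sJg_{s\ell}X_\ell$ converge to a surjection, so they have linear right inverses $J_{s\ell}:\Ran_s\to\g$ converging to some $J_s$. Apply \eqref{eq:second} at $g_{s\ell}X_\ell$. For $\alpha\in\Ran_s$ and any convergent sequence $Z_\ell\to Z$ we get
\begin{align}
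\langle\Theta_\ell Z_\ell,g_{s\ell}^TB\alpha\rangle
&=\langle J_{s\ell}(D_sg_{s\ell}Z_\ell)\,g_{s\ell}\nabla f(X_\ell),B\alpha\rangle\notag\\
&\to\langle J_s(D_sZ)Y,B\alpha\rangle=:b_s(D_sZ,\alpha),\label{eq:lim}
\end{align}
where $b_s$ is bilinear. Given $\alpha=\sum_s\alpha_s$ and $\beta=\sum_s\beta_s$ with $\alpha_s,\beta_s\in\Ran_s$, set
\[
h(\beta,\alpha):=\lim_{\ell\to\infty}\Big\langle\Theta_\ell\sum_sg_{s\ell}^TB\beta_s,\ \sum_sg_{s\ell}^TB\alpha_s\Big\rangle=\sum_sb_s(N_s\beta,\alpha_s).
\]
The last expression does not depend on how $\beta$ is decomposed. Since $\Theta_\ell$ is self-adjoint, the value does not depend on how $\alpha$ is decomposed either. So $h$ is a symmetric positive semidefinite form on $\R^{m\times q}$.

Apply \eqref{eq:dec} at $g_{s\ell}X_\ell$ with $Z=B\beta$ and use \eqref{eq:lim}. This gives $h(2\beta+N_s\beta,N_s\beta)\le0$, that is,
\begin{equation}\label{eq:h}
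h(\beta+N_s\beta,\beta+N_s\beta)\le h(\beta,\beta)\qquad\text{for all }\beta,\ s.
\end{equation}
For $J\in\g$, take $Z_\ell=JX_\ell$ in \eqref{eq:lim}. By \eqref{eq:orbit}, $b_s(D_sJX_0,\alpha)=\langle JY,B\alpha\rangle$ for $\alpha\in\Ran_s$. The matrix $\beta_J:=(HB)^{-1}HJX_0$ satisfies $N_s\beta_J=D_sJX_0$ for all $s$. Therefore
\begin{equation}\label{eq:nondeg}
h(\beta_J,\alpha)=-\langle Y,JB\alpha\rangle\qquad\text{for all }J\in\g,\ \alpha\in\R^{m\times q}.
\end{equation}

\emph{Step 4: the kernel.} Step 3 assigns a pair $(Y,h)$ to each $X_0$ in a dense subset of $\N$. By \eqref{eq:first}, every such $Y$ lies in $(B\R^{m\times q})^\perp$. We claim that they span this space. If not, by \eqref{eq:split} they all annihilate some nonzero $X_*\in\N$. Since $f$ is a norm and $Y\in\partial f(X_0)$,
\[
f(X_0)=\langle Y,X_0\rangle=\langle Y,X_0-X_*\rangle\le f(X_0-X_*),
\]
which is false for $X_0$ close to $X_*$.

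Choose finitely many pairs whose $Y$ span, and let $h$ now denote the sum of their forms. It still satisfies \eqref{eq:h}. If $\alpha\in\ker h$, then \eqref{eq:nondeg} gives $JB\alpha\in B\R^{m\times q}$ for all $J\in\g$. Let $W\subset\R^m$ be the span of the columns of all members of $\ker h$. Then $\g BW\subset\range B$, so $W\ne\R^m$ by (R2).

By \eqref{eq:h}, $\ker h$ is invariant under each $N_s$, hence under $\alpha\mapsto HB\alpha\bar\Gamma^T$. As $\bar\Gamma$ is invertible, $HBW\subset W$. The matrices with columns in $W$ thus form a subspace that contains $\ker h$ and is invariant under all $N_s$. Minimizing $h$ over its cosets gives a positive definite form on the quotient $(\R^m/W)\otimes\R^q$, and this form still satisfies \eqref{eq:h}.

\emph{Step 5: conclusion.} Extend that form to a Hermitian form on the complexified quotient. Let $w$ be an eigenvector of the map induced by $HB$ on the complexification of $\R^m/W$, with eigenvalue $\mu\ne0$. Then $N_s(wx^T)=w(\mu\Gamma_sx)^T$ for $x\in\Cx^q$. Restricting the form to these matrices gives a Hermitian $S_0>0$ for which all $I+\mu\Gamma_s$ are contractions.

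Their average is a contraction too, so $\re(\mu\gamma)<0$ for every eigenvalue $\gamma$ of $\bar\Gamma$. Summing over the eigenvalues and using $\tr\bar\Gamma<0$, we find $\re\mu>0$. Lemma~\ref{lem:real} completes the proof.
\end{proof}

Independent frequencies supply (R1) and (R2), possibly after some modes are discarded.

\begin{theorem}\label{thm:key}
Assume (B1)--(B3). If $m\ge1$, $\rank E\le m$, and $r(Q)\ge\rho m^2$, then \eqref{eq:quad} has a solution.
\end{theorem}

\begin{proof}
Each $J\in\g$ acts on the eigenspace of $Q$ at $\zeta$ as a scalar $\ii\theta_\zeta(J)$. If $\zeta_1,\dots,\zeta_k$ are independent eigenvalues, Kronecker's theorem shows that the action on their eigenspaces maps $\G$ onto the $k$-torus. Hence $(\theta_{\zeta_1},\dots,\theta_{\zeta_k})$ maps $\g$ onto $\R^k$. Also, a relation $\zeta^{n_0}=\prod_j\zeta_j^{n_j}$ among eigenvalues passes from $Q$ to all of $\G$, and gives $n_0\theta_\zeta=\sum_jn_j\theta_{\zeta_j}$.

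For $w\in\R^n$ let $\Sigma(w):=\{\zeta:\Pi_\zeta w\ne0\}$, and let $r(w)$ be the largest size of an independent subset of $\Sigma(w)$. By the above and by skew-symmetry,
\begin{equation}\label{eq:tangent}
\dim\g w\ge r(w),\qquad\g w\perp w .
\end{equation}
We use induction on $m$. By (B2), $E\ne0$, so we may assume $\rank E=m$.

\emph{Case 1: some nonzero $w\in\range H^T$ has $r(w)\le(\rho+1)m-2$.} Extend a maximal independent subset of $\Sigma(w)$ to an independent set of $r(Q)$ eigenvalues. Choose $J\in\g$ with $\theta_\zeta(J)=0$ on the subset and $\theta_\zeta(J)=\pi$ on the added eigenvalues. Then $\theta_\zeta(J)=0$ on all of $\Sigma(w)$, so $g:=e^J$ fixes $w$.

The space $V:=\ker(g+I)$ is a sum of real eigenspaces of $Q$ and is orthogonal to $w$. The orthogonal projection $P$ onto $V$ is the limit of the averages of the powers of $-g$, so $f(PX)\le f(X)$. Hence $Q|_V$ and $PE|_V$ satisfy (B1)--(B3), with $f$ restricted to matrices whose columns lie in $V$. Since $Pw=0$, the rank of $PE|_V$ is at most $m-1$. Moreover,
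\[
r(Q|_V)\ge\rho m^2-(\rho+1)m+2=\rho(m-1)^2+(\rho-1)(m-1)+1 .
\]
In particular $V\ne0$, and (B2) forces $m\ge2$. The induction hypothesis applies.

\emph{Case 2: every nonzero $w\in\range H^T$ has $r(w)\ge(\rho+1)m-1$.} By \eqref{eq:tangent}, $\g w$ meets $\range H^T$ in dimension at most $m-1$. Its orthogonal projection onto $\ker H$ therefore has dimension at least $\rho m$.

A point $X\in\N$ fails to be $s$-regular exactly when some $\alpha\in\Ran_s$ with $|\alpha|=1$ satisfies
\[
\langle JH^T\alpha\Gamma_s,X\rangle=0\qquad\text{for all }J\in\g .
\]
Fix $\alpha$. Its rows lie in $\range\Gamma_s$, so $\alpha\Gamma_s\ne0$, and $H^T\alpha\Gamma_s$ has a nonzero column $w\in\range H^T$. The displayed equations thus define a subspace of $\N$ of codimension at least $\rho m$. But $\alpha$ ranges over a sphere of dimension at most $\rho m-1$. The points of $\N$ that are not $s$-regular hence form a semialgebraic set of dimension less than $\dim\N$. This proves (R1).

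By (B2), $\Pi_\zeta B\ne0$ for every $\zeta$, so a generic $w\in\range B$ has $r(w)=r(Q)\ge m$. By \eqref{eq:tangent}, $\R w+\g w$ has dimension greater than $m$ and cannot lie in $\range B$. This proves (R2), and Lemma~\ref{lem:hess} applies.
\end{proof}

\section{Synchronization via output feedback}\label{sec:main}

To use Theorem~\ref{thm:key} we must produce the norm in (B3) from an arbitrary protocol. We need a known algebraic fact, a form of the primitivity studied in \cite{sanz}, and include a proof.

\begin{fact}\label{fact:prim}
Let $(\Gamma_1,\dots,\Gamma_d)$ be irreducible on $\Cx^q$, with $\bar\Gamma$ invertible and $\tr\bar\Gamma\ne0$. For all large $k$, the products of exactly $k$ factors $\Gamma_s$ span $\Cx^{q\times q}$.
\end{fact}

\begin{proof}
Let $\mathcal W_k$ be that span. The spaces $\bar\Gamma^{-k}\mathcal W_k$ increase with $k$, so they eventually equal a fixed space $\D$ containing $I$. From $\mathcal W_k\bar\Gamma\subset\mathcal W_{k+1}$ we get $\D\bar\Gamma=\bar\Gamma\D$. From $\mathcal W_k\mathcal W_k\subset\mathcal W_{2k}$ it then follows that $\D$ is an algebra. Also $\Gamma_s\in\bar\Gamma\D$.

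If $V$ is a minimal nonzero $\D$-invariant subspace, so is each $\bar\Gamma^jV$, and by irreducibility these sum to $\Cx^q$. Thus $\D$ is semisimple, and $\bar\Gamma$ permutes its isotypic components transitively. Two or more components would give $\tr\bar\Gamma=0$. So in a suitable basis $\D=\Cx^{a\times a}\otimes I_b$. Automorphisms of $\Cx^{a\times a}$ are inner, whence $\bar\Gamma=\Gamma'\otimes\Gamma''$. An eigenvector $w$ of $\Gamma''$ gives the invariant subspace $\Cx^a\otimes w$, so $b=1$.
\end{proof}

The next theorem concerns any real array \eqref{eq:array}, whether or not it comes from a protocol.

\begin{theorem}\label{thm:nec}
Let $m\ge1$, $\rank E\le m$, and $r(\A)\ge\rho m^2$. Suppose that either
\begin{itemize}
\item[(a)] $m=1$ and \eqref{eq:array} synchronizes over some fixed connected topology, or
\item[(b)] \eqref{eq:array} synchronizes over every fixed connected topology, of every size.
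\end{itemize}
If $\Fam$ is not quadratic, then the disagreement of some solution grows exponentially under a periodic switching among $I,\Lambda_1,\dots,\Lambda_d$. The same happens under some positive periodic schedule.
\end{theorem}

\begin{proof}
Put $T_0X:=\A X$ and $T_sX:=\A X+EX\Delta_s^T$. If a finite product of $T_0,\dots,T_d$ has spectral radius greater than one, repeating it gives the first assertion. A small perturbation of the weights gives the second. We therefore assume that all finite products have spectral radius at most one, and show that $\Fam$ is quadratic.

\emph{Step 1: choice of blocks.} Let $(\A_j,E_j)$ be the blocks of $(\A,E)$, and let $m_j:=\rank E_j$. Then $\sum_jm_j\le m$ and $\sum_jr(\A_j)\ge\rho m^2$. If $m_j=0$, then $\A_j$ is Schur by (a) or (b), and $r(\A_j)=0$. So some block has $m_j\ge1$ and $r(\A_j)\ge\rho m_j^2$. We rename it $(\A,E)$ and write $m$ for $m_j$.

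Fix any block $(\Gamma_1,\dots,\Gamma_d)$ of the network, and redefine the $T_s$ using $\A$, $E$, and $\Gamma_s$. The new operators occupy a common diagonal position in a block triangular form of the old ones. Their products thus have spectral radius at most one.

The complexification of a real irreducible tuple is irreducible or a direct sum of two conjugate irreducible tuples. In Steps 2 and 3, $(\A,E)$ and $(\Gamma_s)$ stand for any of these complex summands. For each of them $E\ne0$, $\A$ has an eigenvalue on the unit circle, and $\bar\Gamma$ is Hurwitz.

\emph{Step 2: the coupling acts on every undamped mode.} We claim that $\Pi_\zeta E\Pi_\zeta\ne0$ for each eigenvalue $\zeta$ of $\A$ with $|\zeta|=1$, and that $\tr(\varphi(\A)E)\ne0$ for some polynomial $\varphi$.

In case (a), $E=bc$ for a column $b$ and a row $c$. By irreducibility, $(\A,b)$ is controllable and $(c,\A)$ is observable. Hence $\Pi_\zeta b\ne0$, $c\Pi_\zeta\ne0$, and $c\A^kb\ne0$ for some $k$. This proves the claim.

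In case (b), note that every $\lambda$ with $|\lambda|<1$ is a convex combination, with positive coefficients, of the $N$th roots of unity for large $N$. It is thus an eigenvalue of a connected circulant topology. So $\A+\gamma E$ is Schur whenever $|1+\gamma|<1$. Let $\sigma(\gamma)$ be the mean of the eigenvalues of $\A+\gamma E$ that tend to $\zeta$ as $\gamma\to0$. It is holomorphic near zero, with $\sigma'(0)=\tr(\Pi_\zeta E)/\rank\Pi_\zeta$ \cite[Ch.~II, \S2]{kato}. Also $|\sigma(\gamma)|<1$ for small $\gamma$ with $|1+\gamma|<1$, so $\sigma$ is not constant.

If $\sigma'(0)=0$, then $\sigma(\gamma)=\zeta(1+c\gamma^k+\cdots)$ with $c\ne0$ and $k\ge2$. Choose $\psi$ with $\cos\psi<0$ and $\re(ce^{\ii k\psi})>0$. For $\gamma=te^{\ii\psi}$ and small $t>0$ we have both $|1+\gamma|<1$ and $|\sigma(\gamma)|>1$, a contradiction. Hence $\tr(\Pi_\zeta E)\ne0$. The claim follows because $\Pi_\zeta$ is a polynomial in $\A$.

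\emph{Step 3: the products are bounded.} The unital algebra generated by $T_0,\dots,T_d$ contains the maps $X\mapsto\A X$ and $X\mapsto EX\Gamma_s^T$. Let $\mathcal I$ be the space of matrices $W$ such that $X\mapsto WXM^T$ belongs to this algebra for every $M$. By Fact~\ref{fact:prim}, $\mathcal I$ contains $(\varphi(\A)E)^k$ for large $k$, and this matrix is nonzero by Step 2. Since $\bar\Gamma$ is invertible, $\mathcal I$ is closed under multiplication by $\A$ and $E$ on either side. By Burnside's theorem \cite{rr}, an irreducible complex tuple generates the full matrix algebra. So $\mathcal I$ is a nonzero ideal of that algebra and contains all matrices.

The products of $T_0,\dots,T_d$, including the empty one, therefore span all linear operators. We now use a classical trace argument. Choose a basis consisting of products $T'$. For any product $T$, the numbers $|\tr(TT')|$ are at most the dimension of the space, because $TT'$ has spectral radius at most one. These traces are linear coordinates for $T$. So the products are bounded.

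\emph{Step 4: reduction to the orthogonal case.} We return to the real blocks. By Step 3, applied to each pair of summands, $f(X):=\sup_T|TX|$ is finite, where $T$ ranges over all products. It is a norm that no $T_s$ increases. In particular $\A$ is neutrally stable.

Let $\Pi$ be the spectral projection of $\A$ for the unit circle and $V$ its range. Choose an inner product on $V$ that makes $Q:=\A|_V$ orthogonal. There are $k_j\to\infty$ with $Q^{k_j}\to I$, and then $\A^{k_j-1}\to Q^{-1}\Pi$. So $Q^{-1}\Pi$ does not increase $f$. For $X$ with columns in $V$ it follows that $f(QX)=f(X)$ and
\[
f(X+E_0X\Gamma_s^T)=f(Q^{-1}\Pi T_sX)\le f(X),\qquad E_0:=Q^{-1}\Pi E|_V .
\]
Thus $Q$, $E_0$, and $(\Gamma_s)$ satisfy (B1) and (B3), and Step 2 gives (B2). Since $\rank E_0\le m$ and $r(Q)\ge\rho m^2$, Theorem~\ref{thm:key} solves \eqref{eq:quad} for the chosen network block.
\end{proof}

For a quadratic family we use the gain of \cite[Algorithm~1]{tuna08}, scaled by one number that depends on the network.

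\begin{algorithm}\label{alg}
Let $\Fam$ be quadratic.\medskip

\noindent\emph{Step 1:} Choose coordinates in which $A=\diag(Q,A_0)$, with $Q$ orthogonal and $A_0$ Schur. Write $C=[C_1\ \ C_0]$ accordingly.\medskip

\noindent\emph{Step 2:} Put $L:=\begin{bmatrix}QC_1^\dagger\\0\end{bmatrix}$, where $C_1^\dagger$ is the pseudoinverse. If $A$ is Schur, put $L:=0$.\medskip

\noindent\emph{Step 3:} Find $\kappa$ such that \eqref{eq:quad} is solvable for every block. Choose $\varepsilon\in(0,1]$ with $\varepsilon<\kappa$, and set $u_i=\varepsilon Lz_i$.
\end{algorithm}

We can now answer the question of Section~\ref{sec:problem}.

\begin{theorem}\label{thm:main}
Assume (A1), (A2), and $r(A)\ge\rho m^2$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Fam$ is quadratic.
\item[(ii)] Some static gain synchronizes the systems \eqref{eq:sys} under every persistent schedule, and over every fixed connected topology.
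\item[(iii)] Some protocol synchronizes them under every positive periodic schedule, and over every fixed connected topology.
\end{itemize}
If $m=1$, the requirement on fixed topologies may be dropped from (ii) and (iii).

If (i) holds, then for any value of $r(A)$ the gain of Algorithm~\ref{alg} satisfies (ii). Under each persistent schedule, all $x_i(k)$ then approach one solution $A^k\bar x$ of the uncoupled system exponentially.
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Theorem~\ref{thm:nec}(b) shows that (iii) implies (i). For $m=1$ we can use Theorem~\ref{thm:nec}(a) instead, because the constant schedule $a_s=1/d$ is positive and periodic and gives the connected topology $\bar\Lambda$.

Assume (i) and apply Algorithm~\ref{alg}. Using $\varepsilon L$ over a fixed connected $\Lambda$ is the same as using $L$ over the connected topology $(1-\varepsilon)I+\varepsilon\Lambda$. This synchronizes by \cite[Theorem~2]{tuna08}.

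Now take a persistent schedule with constants $\delta$ and $T$. The matrix $P:=C_1^\dagger C_1$ is an orthogonal projection, and $(P,Q)$ is observable by (A1). System \eqref{eq:dis} is block triangular with bounded coefficients. Its diagonal subsystems are $X^+=A_0X$ and, for each network block,
\begin{equation}\label{eq:suff}
X^+=Q\Big(X+\varepsilon\sum_sa_s(k)PX\Gamma_s^T\Big).
\end{equation}
It suffices to show that \eqref{eq:suff} is uniformly exponentially stable. Choose a basis in which $S=I$, so that $2x^T\Gamma_sx\le-\kappa|\Gamma_sx|^2$. Apply this to the rows of $PX$, and use convexity of the squared norm, to get
\[
|X^+|^2\le|X|^2-\varepsilon(\kappa-\varepsilon)\sum_sa_s(k)|PX\Gamma_s^T|^2 .
\]
Suppose $|X|$ does not decrease during a window of $T$ steps, which we label as starting at zero. Then every term of the sum vanishes, so $X(k)=Q^kX(0)$. For each $s$ we have $PQ^kX(0)\Gamma_s^T=0$ at $n$ consecutive instants, and observability gives $X(0)\Gamma_s^T=0$. Since $\bar\Gamma$ is invertible, $X(0)=0$. The windows of schedules allowed by $\delta$ and $T$ form a compact set. So $|X|$ contracts by a fixed factor less than one over every window, as required.

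Finally, the inputs decay exponentially with the disagreement. Let $\xi_1$ and $\omega_1$ be the components of $x_1$ and $u_1$ in the coordinates belonging to $Q$. Then we may take $\bar x:=\big(\xi_1(0)+\sum_{k\ge0}Q^{-k-1}\omega_1(k),\,0\big)$.
\end{proof}

We do not know whether the threshold $\rho m^2$ is the smallest possible in general. It is for $\rho=m=1$, as the next result shows together with the non-quadratic families of Section~\ref{sec:sym}.

\begin{proposition}\label{prop:roots}
Assume (A1), $m=1$, and $r(A)=0$. There is one protocol that synchronizes the systems \eqref{eq:sys} for every jointly connected family and every positive periodic schedule.
\end{proposition}

\begin{proof}
The eigenvalues of $A$ on the unit circle are simple by (A1), and they are $N$th roots of unity for some $N$. Let $A_c$ be real, with the remaining $N$th roots of unity as simple eigenvalues. Take $C_c=0$, $M_y=1$, and $M_\eta$ with $(M_\eta,A_c)$ observable. The part of $\A$ on the unit circle is then observable from $v_i$ and has characteristic polynomial $z^N-1$. In suitable coordinates it is the cyclic shift $Q$, with output row $e_1^T$. Let the column formed by $D_c$ and $B_c$ be the vector $Qe_1$ of this subspace.

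Apart from a Schur subsystem, the disagreement obeys $X^+=Q(X+e_1e_1^TX\Delta(k)^T)$, where $\Delta(k):=\sum_sa_s(k)\Delta_s$. Each row of $Q^{-k}X(k)$ undergoes the averaging step $x\mapsto\Lambda(k)x$, modulo $\R\one$, at every $N$th instant and is otherwise constant. Now $\Lambda(k)\ge\delta\bar\Lambda$ entrywise for some $\delta>0$, and some power $\bar\Lambda^\ell$ has a positive column. So any $\ell$ such steps contract $\max_ix_i-\min_ix_i$ by a fixed factor less than one.
\end{proof}

\section{Symmetry and balancedness}\label{sec:sym}

Two standard network models have $\rho=1$ and satisfy (A2).

In the \emph{asynchronous} model a connected topology $\Lambda$ is given, and each system applies its coupling at its own times. The family consists of
\[
\Lambda_i=I+e_ie_i^T(\Lambda-I),\qquad i=1,\dots,p.
\]
We call the model \emph{reversible} if there are $\pi_i>0$ with $\pi_i\lambda_{ij}=\pi_j\lambda_{ji}$ whenever $i$ and $j$ lie in the same strongly connected component.

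In the \emph{gossip} model a connected undirected graph is given, with two weights $w_{ij},w_{ji}\in(0,1)$ on each edge. The family has one member for each edge:
\[
\Lambda_{\{i,j\}}=I-b_{ij}(e_i-e_j)^T,\qquad b_{ij}:=w_{ij}e_i-w_{ji}e_j .
\]
We call this model \emph{reversible} if there are $\pi_i>0$ with $\pi_iw_{ij}=\pi_jw_{ji}$ on every edge. Equivalently, the family is balanced.

\begin{theorem}\label{thm:rev}
Assume (A1) and $m=1$, and consider either model. A protocol that synchronizes the systems \eqref{eq:sys} under every positive periodic schedule exists if and only if the model is reversible or every eigenvalue of $A$ on the unit circle is a root of unity. In the reversible case, the gain of Algorithm~\ref{alg} with $\varepsilon=1$ works under every persistent schedule.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:roots}, it suffices to show that quadratic models are reversible, and that reversible models are quadratic with $\kappa>1$. We use one observation. If $\Gamma_s=-bc^T\ne0$, then \eqref{eq:quad} gives $(x^TSb)(c^Tx)\ge0$ for all $x$, so $Sb$ is a positive multiple of $c$. Forms on a quotient by $\R\one$ are written as matrices with kernel $\R\one$.

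\emph{Asynchronous model.} Let $\mathcal K$ be a strongly connected component and $M$ the corresponding principal submatrix of $\Lambda-I$. Ordering the components makes the family block triangular. The nonzero members of the diagonal tuple for $\mathcal K$ are $e_ie_i^TM$, $i\in\mathcal K$. They act on $\R^{\mathcal K}$, except for the component that all nodes reach, where they act on $\R^{\mathcal K}/\R\one$. We omit that component if it is a single node.

The map $M$ is invertible on this space. So a nonzero invariant subspace contains some $e_i$, hence every $e_j$ with $j\in\mathcal K$ and $\lambda_{ji}>0$, and hence everything. These tuples are therefore the blocks. If \eqref{eq:quad} holds, the observation gives $S=-\diag(\pi)M$ with $\pi_i>0$. Symmetry of $S$ is then reversibility on $\mathcal K$. Conversely, for a reversible model this $S$ satisfies
\[
x^TSx=\frac12\sum_{i,j\in\mathcal K}\pi_i\lambda_{ij}(x_i-x_j)^2+\sum_{i\in\mathcal K,\ j\notin\mathcal K}\pi_i\lambda_{ij}x_i^2 ,
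\]
so it is positive definite on the block. The map $I+\kappa e_ie_i^TM$ changes this value by $\kappa\pi_i(\kappa(1-\lambda_{ii})-2)(Mx)_i^2$, which is nonpositive for $\kappa=2$.

\emph{Gossip model.} A nonzero invariant subspace of $\R^p/\R\one$ contains some $b_{ij}$. It then contains $b_{il}$ for each adjacent edge $\{i,l\}$, since $(e_i-e_l)^Tb_{ij}=w_{ij}\ne0$. So it contains all these vectors, and they span the space because $\bar\Delta$ is invertible. The family is thus irreducible.

If \eqref{eq:quad} holds, then $Sb_{ij}=c_{ij}(e_i-e_j)$ with $c_{ij}=c_{ji}>0$. For adjacent edges, $b_{il}^TSb_{ij}=b_{ij}^TSb_{il}$ reads $c_{ij}w_{il}=c_{il}w_{ij}$. Hence $\pi_i:=c_{ij}/w_{ij}$ does not depend on $j$, and $\pi_iw_{ij}=\pi_jw_{ji}$. The converse was shown for all balanced families in Section~\ref{sec:notation}.
\end{proof}

A directed ring of three or more nodes with equal weights is balanced and strongly connected, but its asynchronous model is not reversible. This proves the claim about three oscillators made in the introduction.

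\section{Dual problem}\label{sec:dual}

In the dual setting of \cite{tuna08} the full relative state is available and the actuation is restricted:
\begin{equation}\label{eq:dual}
x_i^+=A^Tx_i+C^Tu_i,\qquad u_i=K\sum_{j=1}^p\lambda_{ij}(k)(x_j-x_i),
\end{equation}
with $u_i\in\R^m$ and a static gain $K\in\R^{m\times n}$. The same network condition decides it.

\begin{theorem}
Assume (A1), (A2), and $r(A)\ge\rho m^2$. A gain $K$ for which \eqref{eq:dual} synchronizes under every persistent schedule and over every fixed connected topology exists if and only if $\Fam$ is quadratic. In that case $K=\varepsilon L^T$ from Algorithm~\ref{alg} works. If $m=1$, the requirement on fixed topologies may be dropped.
\end{theorem}

\begin{proof}
The array has the form \eqref{eq:array} with $\A=A^T$ and $E=C^TK$, and $\rank E\le m$. Theorem~\ref{thm:nec} gives necessity.

Let $K=\varepsilon L^T$. The matrices $\A+(\lambda-1)E$ are the transposes of those in Theorem~\ref{thm:main}, which settles fixed topologies. Under a persistent schedule, the diagonal subsystems of \eqref{eq:dis} are $X^+=A_0^TX$ and $X^+=Q^TX+\varepsilon\sum_sa_s(k)PQ^TX\Gamma_s^T$. In the variable $Q^TX$, the latter is \eqref{eq:suff} with $Q^T$ in place of $Q$. The pair $(P,Q^T)$ is observable because $Q^T=Q^{-1}$, so the argument given for \eqref{eq:suff} applies.
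\end{proof}

\end{document}
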